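# An exchange law for theory combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo and Zohar generalized shiny theory combination to a sharp method for $S$-final and $S$-restricted theories. We ask which sharp methods lie between these two properties. For finite $S$ we list all of them, and determine the logarithm of their number asymptotically. For infinite computable $S$ they form a copy of the lattice of all sharp methods. Our main tool is an interpolation theorem, valid for every disjoint combination method for decidable one-sorted theories. We characterize the resulting families of interpolants by an exchange law, and show that each computable one yields a sharp generalization of shininess.

## 1 Introduction

A solver for Satisfiability Modulo Theories (**SMT**) decides whether a quantifier-free formula has a model in a given first-order theory. That theory is often the union of two simpler ones sharing only equality. *Theory combination* studies when decision procedures for the parts give one for the union.

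The classical answers are the Nelson–Oppen method [7], the shiny method [9], and the gentle method [4,10]. Przybocki, Toledo and Zohar [8] proved them *sharp*, meaning that neither of the two sets of theories involved can be enlarged. They also showed that sharp methods form a lattice, and the ten elements generated by the classical ones were computed in [11]. Toledo and Zohar [12] then found two families of sharp methods, indexed by a computable set $S$ of finite cardinalities. One pairs $S$-shiny with $S$-decidable theories, and the other pairs $S$-final with $S$-restricted theories.

They observe that stable infiniteness lies between $S$-finality and $S$-restrictedness. *What else lies there?* For finite $S$, this asks for all sharp ways of combining theories that are stably infinite except at the sizes in $S$. The works above start from a property and compute its partner. Here we must start from an unknown method and extract a description of it.

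We do so with *interpolants*: finite or cofinite sets $I$ of cardinalities such that one side can decide whether a formula has a model of size outside $I$, and the other whether it has one of size inside $I$. For decidable one-sorted theories, we prove the following.

1. In any combination method, disjoint spectra are separated by an interpolant, and the interpolants obey an exchange law (Theorem 1). Every family obeying this law comes from a sharp method, and we determine when that method is unique (Theorem 3).
2. Every computable exchange family gives a sharp generalization of shininess (Theorems 2 and 4). Special cases include the three classical methods, both new methods of [11], and both families of [12].
3. If $S$ is finite with $n$ elements, the sharp methods between $S$-finality and $S$-restrictedness correspond bijectively to the exchange families supported on $S$ (Theorem 5). There are $1$, $4$ and $38$ of them for $n=0,1,2$, and $2^{(4+o(1))\binom{n}{\lfloor n/2\rfloor}}$ as $n\to\infty$ (Theorem 6).
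4. If $S$ is infinite and computable, this interval is isomorphic to the whole lattice (Theorem 7).

Section 2 fixes notation. Section 3 introduces interpolants, and Section 4 the new methods, which are proved sharp in Section 5. Section 6 answers our question, and Section 7 concludes.

## 2 Preliminaries

Let $\mathbb N^*=\mathbb N\setminus\{0\}$ and $\Omega=\mathbb N^*\cup\{\aleph_0\}$. Intervals $[p,q]$ and complements $A^c$ are taken in $\Omega$, and $S_\omega=S\cup\{\aleph_0\}$. For $p\in\mathbb N^*$, the sets $A_{\ge p}=A\cap[p,\aleph_0]$ and $A_{>p}=A_{\ge p+1}$ are the **truncations** of $A$.

A set $A\subseteq\Omega$ is **bounded** if it is a finite subset of $\mathbb N^*$. It is **spectral** if it is bounded or contains $\aleph_0$, and **gentle** if $A$ or $A^c$ is bounded. A gentle set $I$ is **supported on** $S\subseteq\mathbb N^*$ if $I\subseteq S$ or $I^c\subseteq S$. Algorithms handle a gentle set as a finite list together with a Boolean. Non-empty spectral sets have a maximum, and the intersection of a spectral set with a gentle set is spectral.

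### 2.1 First-order logic

Signatures are one-sorted, countable and effectively presented. A **theory** is a set of sentences. It is **decidable** if satisfiability of quantifier-free formulas in it is decidable. We write $\mathcal T_1\sqcup\mathcal T_2$ for the union of two theories after their signatures are made disjoint. The letter $\phi$ always denotes a quantifier-free formula.

The **spectrum** $\mathit{Spec}_{\mathcal T}(\phi)\subseteq\Omega$ is the set of countable cardinalities of $\mathcal T$-interpretations satisfying $\phi$. It is spectral by compactness. The sentences $\psi_{\ge m}$ and $\psi_{=m}$ say that there are at least, and exactly, $m$ elements. The formula $\delta_m$ says that $m$ fresh variables are distinct, so
$$\mathit{Spec}_{\mathcal T}(\phi\wedge\delta_m)=\mathit{Spec}_{\mathcal T}(\phi)_{\ge m}.\tag{1}$$

### 2.2 Theory combination and its Galois connection

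Let $\mathfrak T$ be the set of decidable theories, with symbols from a fixed countable pool. Two theories are **combinable** if their disjoint union is decidable. Two sets of theories are combinable if each member of one is combinable with each member of the other. We use the next result throughout. It is usually stated for conjunctions of literals, and extends to all $\phi$ by disjunctive normal forms.

**Lemma 1 (Fontaine's lemma [4], [8, Lemma 2.4]).** *$\mathcal T_1$ and $\mathcal T_2$ are combinable iff it is decidable, given $\phi_1$ and $\phi_2$, whether $\mathit{Spec}_{\mathcal T_1}(\phi_1)\cap\mathit{Spec}_{\mathcal T_2}(\phi_2)\neq\emptyset$.*

For $X\subseteq\mathfrak T$, let $G(X)$ be the set of decidable theories combinable with all members of $X$. This is an antitone Galois connection [8]. The sets $G(X)$ are called **closed**. Intersections of closed sets are closed, and $G$ is an order-reversing involution on closed sets. A **sharp method** is an ordered pair $(X,G(X))$ with $X$ closed. It is **symmetric** if $X=G(X)$.

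For computable $S\subseteq\mathbb N^*$, a decidable theory $\mathcal T$ is called [12]:

- **$S$-decidable** if one can decide, given $\phi$ and $n\in S$, whether $n\in\mathit{Spec}_{\mathcal T}(\phi)$;
- **$S$-shiny** if from $\phi$ one can compute its spectrum in the form $S_0$ or $S_0\cup[n,\aleph_0]$, with $S_0\subseteq S$ finite and $n\in\mathbb N^*$;
- **$S$-restricted** if all its bounded spectra are subsets of $S$;
- **$S$-final** if from a satisfiable $\phi$ one can compute $n\in\mathbb N^*$ with $\mathit{Spec}_{\mathcal T}(\phi)\cap S_\omega=[n,\aleph_0]\cap S_\omega$.

We write $\mathfrak T_{S\text{-r}}$ and $\mathfrak T_{S\text{-f}}$ for the last two sets. Clearly $\mathfrak T_{S\text{-f}}\subseteq\mathfrak T_{S\text{-r}}$.

A decidable theory is **stably infinite** if it is $\emptyset$-restricted, **shiny** if $\emptyset$-shiny, and **gentle** if $\mathbb N^*$-shiny. It has **computable finite spectra** if it is $\mathbb N^*$-decidable. It is **smooth** if its spectra are upward closed, and **infinitely decidable** if $\aleph_0\in\mathit{Spec}_{\mathcal T}(\phi)$ is decidable. It has **computable bounded finite spectra** if a bounded spectrum can be computed from $\phi$ and a bound.

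## 3 Interpolants

**Definition 1.** A theory $\mathcal T$ **detects** $A\subseteq\Omega$ if $\{\phi:\mathit{Spec}_{\mathcal T}(\phi)\cap A\ne\emptyset\}$ is decidable. A set of theories detects $A$ if each of its members does. For combinable $X,Y\subseteq\mathfrak T$, an **interpolant** of $(X,Y)$ is a gentle set $I$ such that $Y$ detects $I$ and $X$ detects $I^c$. The family of interpolants is denoted by $\mathrm{Int}(X,Y)$.

The name is borrowed from Craig interpolation. Two disjoint spectra are always separated by some gentle set, since one of them is bounded. The issue is to find a separator that both sides can test. We first describe the combinatorics involved. For a family $L$ of gentle sets, put $L^\perp=\{I^c:I\in L\}$.

**Definition 2.** Let $L$ be a family of gentle sets containing $\emptyset$ and $\Omega$.

1. $L$ is an **exchange family** if, whenever $I,J\in L$ and $I\setminus J$ has a finite maximum $p$, there are $I',J'\in L$ with
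$$I'_{\ge p}=I_{>p}\qquad\text{and}\qquad J'_{\ge p}=J_{>p}\cup\{p\}.$$
2. A spectral set $A$ is **$L$-admissible** if, whenever $I\in L$ and $A\setminus I$ has a finite maximum $p$, there is $I'\in L$ with $I'_{\ge p}=I_{>p}\cup\{p\}$.

The exchange law moves $p$ from $I$ to $J$, possibly disturbing smaller cardinalities. Taking complements, a spectral set $C$ is $L^\perp$-admissible iff, whenever $I\in L$ and $C\cap I$ has a finite maximum $p$, some $I'\in L$ has $I'_{\ge p}=I_{>p}$.

Hence $L$ is an exchange family iff its members are $L$-admissible and the members of $L^\perp$ are $L^\perp$-admissible. In that case $L^\perp$ is an exchange family too.

**Lemma 2.** *Let $L$ be an exchange family.*

1. *The $L$-admissible sets include $\{\aleph_0\}$, and are closed under finite unions and truncations.*
2. *If $A$ is $L$-admissible, $C$ is $L^\perp$-admissible and $A\cap C=\emptyset$, then some $I\in L$ **separates** $A$ from $C$, that is, $A\subseteq I\subseteq C^c$. If those of $A,C$ that are bounded lie in $[1,N]$, then $I$ can be chosen supported on $[1,N]$.*

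*Proof.* (1) The condition is vacuous for $\{\aleph_0\}$. A maximum of $(A\cup B)\setminus I$ is the maximum of $A\setminus I$ or of $B\setminus I$. A maximum of $A_{\ge m}\setminus I$ is the maximum of $A\setminus I$.

(2) Let $E(I)=(A\setminus I)\cup(C\cap I)$ be the set of errors of $I$. If $A$ is bounded, start with $I=\emptyset$. Otherwise $C$ is bounded, and we start with $I=\Omega$. Either way $E(I)$ is bounded.

Suppose $E(I)$ is non-empty, with maximum $p$. Apply the admissibility of $A$ if $p\in A\setminus I$, and that of $C$ if $p\in C\cap I$. This gives $I'\in L$ that agrees with $I$ above $p$ and differs from it at $p$. As $A\cap C=\emptyset$, we have $E(I')\subseteq[1,p-1]$. Repeating this step removes all errors, and never changes the initial set above its largest error. ∎

**Theorem 1.** *Let $X,Y\subseteq\mathfrak T$ be combinable and $L=\mathrm{Int}(X,Y)$. Then $L$ is an exchange family, the spectra of theories in $X$ are $L$-admissible, and those of theories in $Y$ are $L^\perp$-admissible. In particular, a spectrum from $X$ and a spectrum from $Y$ are disjoint iff an interpolant separates them.*

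*Proof.* The sets detected by $Y$ include $\emptyset$ and $\Omega$. They are closed under finite unions and, by (1), under truncations. By Lemma 1, they include all spectra from $X$. The same holds with $X$ and $Y$ interchanged.

A *split at $p$* is a pair $(B,D)$ of disjoint gentle sets with union $[p,\aleph_0]$ such that $Y$ detects $B$ and $X$ detects $D$. We claim that any split $(B,D)$ at $p+1$, where $p\ge1$, becomes a split at $p$ by adding $p$ to one of its parts.

- Suppose some spectrum $C$ from $Y$ contains $p$ and is disjoint from $B$. Then $D\cup\{p\}=D\cup C_{\ge p}$, and $X$ detects this set.
- Otherwise, each spectrum from $Y$ meets $B\cup\{p\}$ iff it meets $B$. So $Y$ detects $B\cup\{p\}$.

Iterating the claim, for every split $(B,D)$ at $p$ there is $I'\in L$ with $I'_{\ge p}=B$.

Now let $A$ be any spectral set detected by $Y$. Suppose $I\in L$ and $A\setminus I$ has a finite maximum $p$. Then $I_{>p}\cup\{p\}=I_{>p}\cup A_{\ge p}$ is detected by $Y$, and forms a split at $p$ with $(I^c)_{>p}$. Hence $A$ is $L$-admissible. This applies to the members of $L$ and to the spectra from $X$.

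Since $\mathrm{Int}(Y,X)=L^\perp$, the same argument covers the members of $L^\perp$ and the spectra from $Y$. The last assertion follows from Lemma 2. ∎

## 4 A Common Generalization

We now go in the opposite direction, from exchange families to combination methods.

**Definition 3.** Let $L$ be an exchange family and $\mathcal T$ a decidable theory.

1. $\mathcal T$ is **$L$-compatible** if its spectra are $L$-admissible and it detects every member of $L^\perp$.

Suppose moreover that $L$ is computable, that is, membership of a gentle set in $L$ is decidable.

2. $\mathcal T$ is **$L$-shiny** if its spectra are $L$-admissible, each has a least superset in $L$, and this superset can be computed from the formula.
3. $\mathcal T$ is **$L$-decidable** if its spectra are $L^\perp$-admissible and one algorithm decides, given $\phi$ and $I\in L$, whether $\mathit{Spec}_{\mathcal T}(\phi)$ meets $I$.

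We denote these sets by $\mathfrak T_{L\text{-c}}$, $\mathfrak T_{L\text{-s}}$ and $\mathfrak T_{L\text{-d}}$. Note that $\mathfrak T_{L\text{-s}}\subseteq\mathfrak T_{L\text{-c}}$ and $\mathfrak T_{L\text{-d}}\subseteq\mathfrak T_{L^\perp\text{-c}}$. We first relate them to known properties.

**Proposition 1.** *For computable $S$, each row of Table 1 describes a computable exchange family and its two sets of theories.*

| Members of $L$ ($n\in\mathbb N^*$) | $L$-shiny | $L$-decidable | Source |
|---|---|---|---|
| $S_0$ and $S_0\cup[n,\aleph_0]$, for finite $S_0\subseteq S$ | $S$-shiny | $S$-decidable | [12] |
| $\emptyset$ and $(S\cap[1,n-1])^c$ | $S$-final | $S$-restricted | [12] |
| $\Omega$ and $[1,n-1]$ | infinitely decidable | smooth, computable finite spectra | [8] |
| $\emptyset$ and complements of bounded sets | stably infinite, gentle | computable bounded finite spectra | [11] |
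| $\Omega$ and bounded sets | infinitely decidable, computable bounded finite spectra | stably infinite, computable finite spectra | [11] |

*Table 1. Known methods as exchange families.*

*Proof.* Computability is clear. In each row we determine the admissible sets, from which the exchange law follows.

*Row 1.* Here $L$ is closed under finite unions and truncations. So each $A\in L$ is $L$-admissible (take $I'=I\cup A_{\ge p}$), and every spectral set is $L^\perp$-admissible (take $I'=I_{>p}$). With (1), this identifies $L$-decidability. By Lemma 2, an $L$-admissible $A$ is separated from every $\{q\}$ with $q\notin A$. So its least superset in $L$, if there is one, is $A$ itself. This identifies $L$-shininess.

*Row 2.* Put $J_n=S\cap[1,n-1]$. A set containing $\aleph_0$ is vacuously $L^\perp$-admissible. A bounded $C\subseteq S$ is also $L^\perp$-admissible, as $J_{p+1}$ handles $p=\max(C\setminus J_n)$. A bounded $C\not\subseteq S$ is not, as this $p$ lies outside $S$ for large $n$. An $L^\perp$-admissible $C$ meets $J_n^c$ iff $C_{\ge n}\neq\emptyset$, so $L$-decidable means $S$-restricted.

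For $L$-admissibility of $A$, the case $I=\emptyset$ says that $A$ is empty or contains $\aleph_0$. The case $I=J_n^c$ says that $A$ contains $\max J_n$ if it meets $J_n$. Taken over all $n$, this means that $A\cap S$ is upward closed in $S$. Let $A$ be non-empty and $L$-admissible. If $A\cap S=S_{\ge n}$ for some $n$, its least superset in $L$ is $J_n^c$. Otherwise $S$ is infinite and disjoint from $A$, and there is no least superset. So $L$-shiny means $S$-final.

*Row 3.* This is the family $L^\perp$ of Row 2 for $S=\mathbb N^*$. So all spectral sets are admissible on the first side, and the upward closed ones on the second. The least superset of $A\ne\emptyset$ is $[1,\max A]$, and by (1) computing it amounts to deciding whether $\aleph_0\in A$. An upward closed set meets $[1,n]$ iff it contains $n$.

*Rows 4 and 5.* These families are interchanged by $\perp$. Taking $I'=I\cup\{p\}$ shows that all spectral sets are admissible for Row 5. For Row 4 the only obstruction is $I=\emptyset$, which excludes exactly the non-empty bounded sets. In Row 4 a least superset of an admissible $A$ must equal $A$. In Row 5 it is $A$ when $A$ is bounded, and $\Omega$ otherwise. Finally, uniformly testing the members of Row 4 means deciding inclusion in bounded sets, and testing those of Row 5 means deciding membership of finite cardinalities. ∎

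**Theorem 2.** *Let $L$ be a computable exchange family. If $\mathcal T_1$ is $L$-shiny and $\mathcal T_2$ is $L$-decidable, then $\mathcal T_1\sqcup\mathcal T_2$ is decidable.*

> **Algorithm 1.** Deciding whether the spectra of $\phi_1$ and $\phi_2$ meet.
>
> 1. $I\gets$ the least member of $L$ containing $\mathit{Spec}_{\mathcal T_1}(\phi_1)$
> 2. **return** whether $\mathit{Spec}_{\mathcal T_2}(\phi_2)\cap I\neq\emptyset$

*Proof.* Both lines of Algorithm 1 are effective by Definition 3. If the spectra meet, it returns true. If they do not, Lemma 2 gives a separator $J\in L$. Then $I\subseteq J$, so it returns false. ∎

## 5 Sharpness of the new methods

### 5.1 Test theories

We use the test theory technique of [8]. Our theories adapt those of [8,12], and the use of running times goes back to [1]. Fix an undecidable $U\subseteq\mathbb N^*$. Let $F(k)\in\Omega$ be the running time of the $k$th Turing machine, so that $F(k)\ge m$ is decidable but $F(k)=\aleph_0$ is not.

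For spectral $A$, let $\mathcal T_A$ be the theory over the empty signature with axioms $\neg\psi_{=n}$ for finite $n\notin A$, and $\neg\psi_{\ge n}$ whenever $A_{\ge n}=\emptyset$. A satisfiable conjunction of equality literals has a computable least model size $m$, and its spectrum in $\mathcal T_A$ is $A_{\ge m}$. For any $B$, the $m$ for which $A_{\ge m}$ meets $B$ form an initial segment of $\mathbb N^*$. So $\mathcal T_A$ is decidable and detects every set. By (1), a theory is combinable with $\mathcal T_A$ iff it detects $A$.

The **list theory** of a sequence $(A_k)_{k\in\mathbb N^*}$ of spectral sets has nullary predicates $P_k$ and axioms
$$\{P_k\to\alpha:k\in\mathbb N^*,\ \alpha\in\mathcal T_{A_k}\}\cup\{P_i\to\neg P_j:i\ne j\}.$$
In it, $P_k$ has spectrum $A_k$. A conjunction of literals is unsatisfiable if it is logically inconsistent or has two distinct positive $P$-literals. Otherwise its spectrum is $(A_k)_{\ge m}$ if $P_k$ occurs positively, and $\Omega_{\ge m}$ if no predicate does. Here $m$ is the least model size of its equality part. By (1), we obtain:

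> $(\ast)$ A decidable $\mathcal T$ is combinable with the list theory of $(A_k)$ iff $\mathit{Spec}_{\mathcal T}(\phi)\cap A_k\neq\emptyset$ is decidable given $\phi$ and $k$.

Let $L$ be an exchange family, and let $M(L)$ be the set of maxima of its non-empty bounded members. Call $(I,p)\in L\times\mathbb N^*$ **blocked** if no $I'\in L$ has $I'_{\ge p}=I_{>p}\cup\{p\}$. Thus a spectral set $A$ is $L$-admissible iff there is no blocked $(I,p)$ with $p=\max(A\setminus I)$. Table 2 defines three kinds of list theories.

| Theory | Parameters | $A_k$ |
|---|---|---|
| $\mathcal T^{L}$ | $L$ computable | a computable enumeration of $L^\perp$, repetitions allowed |
| $\mathcal T^{I,p}$ | $(I,p)$ blocked | $(I^c)_{\ge p}$ if $k\in U$, and $(I^c)_{>p}$ otherwise |
| $\mathcal T^{f}$ | $f:\mathbb N^*\to M(L^\perp)_\omega$, with $f(k)\ge m$ decidable | $\{f(k)\}$ |

*Table 2. Test theories for an exchange family $L$.*

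**Lemma 3.**

1. *The theories of Table 2 are $L^\perp$-compatible, and are $L$-decidable if $L$ is computable.*
2. *$\mathcal T^{I,p}$ is combinable with every $L$-compatible theory, but with no theory having a spectrum $A$ such that $\max(A\setminus I)=p$.*
3. *Let $R\subseteq M(L^\perp)$ be infinite and computable. Some $\mathcal T^f$ is combinable with no theory having a spectrum that contains $\aleph_0$ and is disjoint from $R$.*

*Proof.* (1) Each $A_k$ is $\{\aleph_0\}$ or a truncation of a member of $L^\perp$. So all spectra are $L^\perp$-admissible by Lemma 2. It remains to decide, given $k$, $m$ and $J\in L$, whether $A_k$ meets $J_{\ge m}$. The case $J=\Omega$ then also gives decidability of the theory.

For $\mathcal T^L$ this is a computation on gentle sets. For $\mathcal T^{I,p}$, since $(I,p)$ is blocked,
$$\text{an $L$-admissible set meets }(I^c)_{\ge p}\text{ iff it meets }(I^c)_{>p}.\tag{2}$$
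This applies to $J_{\ge m}$, so the answer does not depend on $k$. For $\mathcal T^f$, choose $N\ge m$ such that $J$ is supported on $[1,N-1]$. The computable number $\min(f(k),N)$ lies in $J_{\ge m}$ iff $f(k)$ does.

(2) An $L$-compatible theory detects $(I^c)_{>p}$, so the first claim follows from (2) and $(\ast)$. If $\max(A\setminus I)=p$, then $A$ meets $A_k$ iff $k\in U$.

(3) Let $f(k)$ be the least element of $R_\omega$ that is at least $F(k)$. Then $f(k)<m$ iff $F(k)\le r$ for some $r\in R\cap[1,m-1]$, which is decidable. A spectrum as in the statement contains $f(k)$ iff $F(k)=\aleph_0$. ∎

### 5.2 Sharpness for $L$-compatibility

Together with Theorem 1, the next result shows that the interpolant families of sharp methods are exactly the exchange families.

**Theorem 3.** *Let $L$ be an exchange family, not necessarily computable.*

1. *$\mathfrak T_{L\text{-c}}$ is closed and contains $G(\mathfrak T_{L^\perp\text{-c}})$.*
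2. *A closed $X$ has $\mathrm{Int}(X,G(X))=L$ iff $G(\mathfrak T_{L^\perp\text{-c}})\subseteq X\subseteq\mathfrak T_{L\text{-c}}$.*
3. *There is exactly one such $X$ iff neither $M(L)$ nor $M(L^\perp)$ has an infinite computable subset.*

*Proof.* (1) Let $Z$ consist of the theories $\mathcal T_{I^c}$ for $I\in L$, and $\mathcal T^{I,p}$ for blocked $(I,p)$. By Lemma 3(2), $G(Z)=\mathfrak T_{L\text{-c}}$. Moreover $Z\subseteq\mathfrak T_{L^\perp\text{-c}}$, so $G(\mathfrak T_{L^\perp\text{-c}})\subseteq G(Z)$.

(2) Put $Y=G(X)$. By part (1) for $L^\perp$, the two inclusions are equivalent to $Y\subseteq\mathfrak T_{L^\perp\text{-c}}$ and $X\subseteq\mathfrak T_{L\text{-c}}$. These follow from $\mathrm{Int}(X,Y)=L$ by Theorem 1.

Conversely, they give $L\subseteq\mathrm{Int}(X,Y)$ by definition. If $I\in\mathrm{Int}(X,Y)$, then $\mathcal T_I\in G(Y)=X$ and $\mathcal T_{I^c}\in Y$. So $I$ is $L$-admissible and $I^c$ is $L^\perp$-admissible. By Lemma 2 some member of $L$ separates them, and it can only be $I$.

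(3) By parts (1) and (2), $X$ is unique iff $\mathfrak T_{L\text{-c}}$ and $\mathfrak T_{L^\perp\text{-c}}$ are combinable. If $M(L^\perp)$ has an infinite computable subset, Lemma 3 gives an $L^\perp$-compatible theory that is not combinable with the $L$-compatible theory $\mathcal T_{\{\aleph_0\}}$. The case of $M(L)$ is symmetric.

Suppose neither set has such a subset, and let $\mathcal T_1\in\mathfrak T_{L\text{-c}}$ and $\mathcal T_2\in\mathfrak T_{L^\perp\text{-c}}$. By equation (1), the finite maxima of spectra of $\mathcal T_1$ form a computably enumerable set. Admissibility with $I=\emptyset$ places this set inside $M(L)$. It is therefore finite, since an infinite computably enumerable set has an infinite computable subset. The same applies to $\mathcal T_2$.

So all bounded spectra of both theories lie in some $[1,N]$. By Lemma 2, two spectra are disjoint iff they are separated by one of the finitely many $I\in L$ supported on $[1,N]$. For each such $I$, this is decidable by compatibility. ∎

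### 5.3 Sharpness for $L$-shininess

**Theorem 4.** *If $L$ is a computable exchange family, then $G(\mathfrak T_{L\text{-d}})=\mathfrak T_{L\text{-s}}$ and $G(\mathfrak T_{L\text{-s}})=\mathfrak T_{L\text{-d}}$. Moreover, $\mathrm{Int}(\mathfrak T_{L\text{-s}},\mathfrak T_{L\text{-d}})=L$.*

*Proof.* Let $\mathcal T\in G(\mathfrak T_{L\text{-d}})$. By Lemma 3 it is combinable with all theories of Table 2, and its spectra are $L$-admissible. Write $A=\mathit{Spec}_{\mathcal T}(\phi)$. Using $\mathcal T^L$, we can decide $A\subseteq I$ given $\phi$ and $I\in L$. Define
$$R_\phi=\{\max I^c: I\in L,\ A\subseteq I,\ I^c\text{ non-empty and bounded}\}.$$
This subset of $M(L^\perp)$ is disjoint from $A$. It is decidable uniformly in $\phi$, as only finitely many sets have a given finite maximum. By Lemma 3(3), it is finite whenever $\aleph_0\in A$.

Let $f(\phi,m)$ be the least element of $R_\phi\cup\{\aleph_0\}$ that is at least $m$. Coding pairs as numbers, $f$ is as required in Table 2. So we can decide whether $f(\phi,m)\in A$, which holds iff $\aleph_0\in A$ and $R_\phi\subseteq[1,m-1]$. Hence a terminating search finds an $m$ such that
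$$\text{(i) } A\subseteq[1,m-1],\qquad\text{or}\qquad\text{(ii) }\aleph_0\in A\text{ and }R_\phi\subseteq[1,m-1].$$

Compute the finite set $H$ of members of $L$ that contain $A$ and are supported on $[1,m-1]$. Note that $\Omega\in H$. Every $J\in L$ containing $A$ contains a member of $H$. In case (ii), $J$ itself is in $H$. In case (i), apply Lemma 2 to $A$ and $J^c\cup[m,\aleph_0]$.

Lemma 2, applied to $A$ and $\bigcup_{I\in H}I^c$, also gives $J\in L$ with $A\subseteq J\subseteq\bigcap H$. This $J$ contains a member of $H$, so it equals $\bigcap H$. Thus $\bigcap H$ is the least superset of $A$ in $L$, and $\mathcal T$ is $L$-shiny. With Theorem 2, this proves the first equality.

By $(\ast)$, $\mathfrak T_{L\text{-d}}=\mathfrak T_{L^\perp\text{-c}}\cap G(\{\mathcal T^{L^\perp}\})$. This set is closed by Theorem 3(1), so the second equality follows from the first. The last assertion follows from Theorem 3(2). ∎

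## 6 Between $S$-finality and $S$-restrictedness

For computable $S$, let $\mathcal C_S$ be the set of closed $X$ with $\mathfrak T_{S\text{-f}}\subseteq X\subseteq\mathfrak T_{S\text{-r}}$. The map $G$ interchanges the two ends, by [12] or by Proposition 1 and Theorem 4. So a closed $X$ belongs to $\mathcal C_S$ iff both $X$ and $G(X)$ consist of $S$-restricted theories.

### 6.1 The case of finite $S$

A family is *supported on $S$* if all its members are.

**Theorem 5.** *Let $S$ be finite.*

1. *The map $L\mapsto\mathfrak T_{L\text{-s}}$ is a bijection from the exchange families supported on $S$ onto $\mathcal C_S$. For these families, $\mathfrak T_{L\text{-s}}=\mathfrak T_{L\text{-c}}$ and $G(\mathfrak T_{L\text{-s}})=\mathfrak T_{L^\perp\text{-s}}$.*
2. *Sets $X,Y$ of $S$-restricted theories are combinable iff $X\subseteq\mathfrak T_{L\text{-s}}$ and $Y\subseteq\mathfrak T_{L^\perp\text{-s}}$ for one such $L$. If $X=Y$, we can take $L=L^\perp$.*

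*Proof.* An exchange family $L$ supported on $S$ is finite, hence computable. By Theorems 3 and 4, $\mathfrak T_{L\text{-s}}=\mathfrak T_{L\text{-c}}$ is the only closed set whose method has interpolants $L$. In particular the map is injective. The reversed method has interpolants $L^\perp$, so $G(\mathfrak T_{L\text{-s}})=\mathfrak T_{L^\perp\text{-s}}$.

A bounded $L$-admissible set is separated from $[m,\aleph_0]$ for large $m$. So it lies in a bounded member of $L$, hence in $S$. The same holds for $L^\perp$, and thus $\mathfrak T_{L\text{-s}}\in\mathcal C_S$.

Now let $X,Y\subseteq\mathfrak T_{S\text{-r}}$ be combinable. Then $X\cup\mathfrak T_{S\text{-f}}$ and $Y\cup\mathfrak T_{S\text{-f}}$ are also combinable. Let $L$ be their family of interpolants, and note that $L=L^\perp$ if $X=Y$. For $I\in L$, all $S$-final theories detect both $I$ and $I^c$. So $\mathcal T_I$ and $\mathcal T_{I^c}$ are $S$-restricted, and $I$ is supported on $S$. Theorem 1 gives $X\subseteq\mathfrak T_{L\text{-s}}$ and $Y\subseteq\mathfrak T_{L^\perp\text{-s}}$. This proves (2).

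If $X\in\mathcal C_S$ and $Y=G(X)$, then also $X=G(Y)\supseteq\mathfrak T_{L\text{-s}}$. So the map is onto. ∎

Thus finitely many combination theorems account for every decidable combination of two $S$-restricted theories. We now list them.

Write $S=\{s_1>\dots>s_n\}$ and $s_0=\aleph_0$. Identify a gentle set $I$ supported on $S$ with the word $x_0\cdots x_n$, where $x_j=1$ if $s_j\in I$ and $x_j=0$ otherwise. This is a Boolean isomorphism onto $\{0,1\}^{n+1}$. Words of equal length are ordered coordinatewise.

**Proposition 2.** *The exchange families supported on $S$ are exactly the sets $L_{n+1}$ obtained as follows. Start with $L_1=\{0,1\}$. For $j=1,\dots,n$, choose a non-empty down-set $V_j$ and a non-empty up-set $W_j$ of $L_j$ with $V_j\cup W_j=L_j$, and put*
$$L_{j+1}=\{u0:u\in V_j\}\cup\{u1:u\in W_j\}.$$
*Different choices give different families. The family equals its $\perp$-image iff each $W_j$ consists of the bitwise complements of the words in $V_j$.*

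*Proof.* Given a set $L$ of words, let $L_j$ be its set of prefixes of length $j$. Put $V_j=\{u:u0\in L_{j+1}\}$ and $W_j=\{u:u1\in L_{j+1}\}$. These are the only choices that can produce $L$.

A finite maximum of $I\setminus J$ must be some $s_j$ with $j\geq1$. The exchange law at $s_j$ says: if $u\in W_j$, $v\in V_j$ and $u\le v$, then $u\in V_j$ and $v\in W_j$. As $V_j\cup W_j=L_j$, this holds iff $V_j$ is a down-set and $W_j$ an up-set. Given this, $L$ contains both constant words iff $L_1=\{0,1\}$ and all $V_j,W_j$ are non-empty. Finally, $L$ is closed under complementation iff all the $L_j$ are, which gives the last claim. ∎

**Example 1.** For $n=1$ there are four choices. They give the stably infinite theories, the $S$-final ones, the $S$-restricted ones, and those both $S$-restricted and $S$-decidable. As posets, the four families are chains with $2$, $3$ and $3$ elements, and a square. These allow $4$, $8$, $8$ and $18$ choices at the next step. So there are $38$ sharp methods for $n=2$.

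**Example 2.** One of those, for $S=\{1,2\}$, comes from the pentagon
$$L=\{\emptyset,\ \{2\},\ \{1,2\},\ [3,\aleph_0],\ \Omega\}.$$
Both theories must be $S$-restricted and $\{2\}$-decidable. In the first, every spectrum containing $1$ must contain $2$, and inclusion of a spectrum in $\{2\}$ must be decidable. The second must detect $\{1,2\}$ and have no spectrum equal to $\{1\}$.

The step in Proposition 2 is known in lattice theory. Day's **doubling** of an order-convex subset $K$ of a lattice replaces each element of $K$ by a lower and an upper copy. Comparisons are inherited, except that no upper copy lies below a lower copy. The result is a lattice [2]. The lattices obtained from a point by finitely many doublings are exactly the finite *congruence normal* lattices [3]. Geyer [5] studies them through Galois connections.

**Corollary 1.** *Ordered by inclusion, the finite interpolant families of sharp methods are, up to isomorphism, exactly the finite congruence normal lattices with at least two elements.*

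*Proof.* By Theorems 1 and 3 these are the finite exchange families, and each is supported on a finite set. In Proposition 2, $K=V_j\cap W_j$ is convex. If $u1,v0\in L_{j+1}$ and $u\le v$, then $u,v\in K$. So $L_{j+1}$ is the doubling of $K$ in $L_j$.

Conversely, given a non-empty convex $K\subseteq L_j$, let $W_j$ be its upward closure and $V_j=(L_j\setminus W_j)\cup K$. Convexity makes $V_j$ a down-set, and $V_j\cap W_j=K$. Lastly, $L_1$ is the doubling of a point. ∎

### 6.2 Counting the methods

Put $b_j=\binom{j}{\lfloor j/2\rfloor}$. Kleitman [6] proved that $\{0,1\}^j$ has $2^{(1+o(1))b_j}$ antichains.

**Theorem 6.** *For $|S|=n\to\infty$, the set $\mathcal C_S$ has $2^{(4+o(1))b_n}$ elements, of which $2^{(2+o(1))b_n}$ give symmetric methods.*

*Proof.* We count the choices in Proposition 2. Each $V_j$ and each $W_j$ is determined by an antichain of $\{0,1\}^j$, and in the symmetric case $V_j$ determines $W_j$. Since $b_j/b_{j-1}\to2$, we have $\sum_{j\le n}b_j=(2+o(1))b_n$. Kleitman's theorem gives both upper bounds.

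For the lower bounds, fix $t$ and let $n$ be large. For $j\le n-t$ choose $V_j=W_j=L_j$, so that $L_{n-t+1}$ is a full cube. Let $h(u)$ be the number of ones in $u$ minus the number of zeros. Choose $c\in\{1,2\}$ with the parity of $n$. For $n-t<j\le n$ put $r_j=3(n-j)+c$, which is positive and has the parity of $j$.

We maintain that $L_j$ contains every word of length $j$ with $|h(u)|\le r_j$. Choose arbitrary subsets $E$ and $E'$ of the layers $h=r_j$ and $h=-r_j$, and put
$$V_j=\{u\in L_j:h(u)<r_j\}\cup E,\qquad W_j=\{u\in L_j:h(u)>-r_j\}\cup E'.$$
As $h$ is strictly increasing, this choice is allowed. It preserves the invariant, because $|h(ua)|\le r_j-3$ implies $|h(u)|<r_j$, and hence $u\in V_j\cap W_j$.

For fixed $t$, each of the two layers has $(1+o(1))b_j$ elements. The binary logarithm of the number of families obtained is therefore
$$(2+o(1))\sum_{j=n-t+1}^{n}b_j=(4-2^{2-t}+o(1))\,b_n.$$
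Taking $E'$ to be the set of complements of words in $E$ gives symmetric methods, and half this logarithm. As $t$ is arbitrary, both bounds follow. ∎

### 6.3 The case of infinite $S$

**Theorem 7.** *If $S$ is infinite and computable, then $\mathcal C_S$ is isomorphic to the lattice of all closed sets, by an isomorphism commuting with $G$.*

*Proof.* For $X\subseteq\mathfrak T_{S\text{-r}}$, the set $G(X)\cap\mathfrak T_{S\text{-r}}$ is closed and contains $\mathfrak T_{S\text{-f}}$. Every member $X'$ of $\mathcal C_S$ has this form, with $X=G(X')$. So $\mathcal C_S$, with $G$, is the lattice of closed sets for combinability restricted to $\mathfrak T_{S\text{-r}}$.

Let $e:\Omega\to S_\omega$ be the increasing bijection, which is computable. For $S$-restricted $\mathcal T$, let $\mathcal T^\downarrow$ be the list theory of the sets $e^{-1}(\mathit{Spec}_{\mathcal T}(\phi_k))$, where $(\phi_k)$ computably enumerates the quantifier-free formulas. Note that $e^{-1}(A)_{\ge m}=e^{-1}(A_{\ge e(m)})$. The maxima of spectra of $\mathcal T$ lie in $S_\omega$, so $\mathcal T^\downarrow$ is decidable.

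If two spectra of $S$-restricted theories meet, they meet in $S_\omega$: either both contain $\aleph_0$, or one is a subset of $S$. By Lemma 1, $S$-restricted theories $\mathcal T_1,\mathcal T_2$ are therefore combinable iff $\mathcal T_1^\downarrow,\mathcal T_2^\downarrow$ are.

Given any decidable $\mathcal T$, the list theory $\mathcal T'$ of the sets $e(\mathit{Spec}_{\mathcal T}(\phi_k))$ is decidable and $S$-restricted. The sets listed by $(\mathcal T')^\downarrow$ are effectively given finite unions of truncations of $\Omega$ and of spectra of $\mathcal T$. Each $\mathit{Spec}_{\mathcal T}(\phi_k)$ occurs among them at a computable position. By $(\ast)$, $\mathcal T$ and $(\mathcal T')^\downarrow$ are combinable with the same decidable theories.

Now identify theories that have the same partners, within $\mathfrak T_{S\text{-r}}$ and within $\mathfrak T$ respectively. Then $\mathcal T\mapsto\mathcal T^\downarrow$ becomes an isomorphism of the two combinability relations. Closed sets never distinguish theories with the same partners, so this induces the required isomorphism. ∎

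## 7 Conclusion and Future Work

Every disjoint combination method for decidable one-sorted theories has a family of interpolants, and the exchange law describes exactly which families occur. Each computable family yields a sharp version of shininess. For finite $S$, these versions are all the sharp methods between $S$-finality and $S$-restrictedness.

We have not classified all sharp methods. Theorem 3 partitions their lattice into intervals and identifies those with a single element, but leaves the structure of the others open. It would also be interesting to know whether Theorem 1 holds for several sorts, since our proof uses the linear order of cardinalities.
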